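# A Sharp Sample Threshold for Stochastic System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the number of samples, including the constant, that is needed to identify a stable linear system with many outputs and no inputs. The order is fixed, the number $m$ of outputs grows, and one trajectory of length $N\approx\alpha m$ is observed. The noise is Gaussian, and all system matrices and noise covariances are unknown. We find a threshold $\alpha_\star=1+1/\lambda$, where $\lambda$ is computed from the output autocorrelations. Below it, no algorithm can estimate the poles consistently. Above it, a polynomial-time algorithm recovers the state matrix and the closed-loop matrix of the Kalman filter at the rate $1/\sqrt N$, up to logarithms and with no factor of $m$. The error of the Kalman gain does not vanish. We compute its smallest possible value exactly, and the same algorithm attains it.

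## 1 Introduction

Stochastic system identification asks for a model
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\qquad x_k\in\mathbb R^n,\ y_k\in\mathbb R^m,\tag{1}$$
and for its Kalman filter, given one trajectory of outputs. Subspace algorithms are the classical solution [2]. For fixed dimensions, one of them is asymptotically as accurate as maximum likelihood [3].

Tsiamis and Pappas [1] gave the first finite sample analysis of this problem. Up to logarithms and system constants, their error bound is $\sqrt{m/N}$. They left lower bounds open. Related work treats systems with inputs [4, 5], prediction error methods [6] and online prediction [7, 8]. For systems with inputs and many outputs, [9] gives upper and lower sample bounds that are linear in $m$, up to constants and logarithms. These results do not locate the point at which identification becomes possible. In particular, a bound of order $\sqrt{m/N}$ gives no consistency when $N$ is comparable to $m$, as happens with large sensor arrays and economic panels.

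In that regime, phase transitions are known for particular statistics, such as the singular values of sample autocovariance matrices [10, 11]. They do not limit what other algorithms can do. Sharp limits are known for spiked models with independent data [12–14], and sharp spectral thresholds for index models [15–17]. Our formulas have the form familiar from that literature. Here, however, the data are dependent, and neither the dynamics nor the $m\times m$ noise covariance is known.

The contributions of this paper are the following.

- We give an explicit threshold for $N/m$ below which no algorithm, whatever its running time, can estimate the poles consistently. To our knowledge this is the first sharp sample threshold for stochastic system identification.
- We give a polynomial-time algorithm that succeeds everywhere above the threshold. It estimates $A$ and $A-KC$ with error $\tilde O(1/\sqrt N)$, although the gain $K$ cannot be estimated consistently.
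- We determine the exact minimax error of the Kalman gain above the threshold.

The results are limits as $m\to\infty$ with $n$ fixed. Unlike [1], we require asymptotic stability. Proofs are in the Appendix.

## 2 Problem Formulation

The noises $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are white and mutually independent. We observe $y_0,\dots,y_{N-1}$.

**Assumption 1.** The order $n$ is known, $\rho(A)<1$, and $Q,R\succ0$. The state is stationary, with covariance $\Sigma_x$. The pair $(A,C)$ is observable and $(A,A\Sigma_xC^\top)$ is controllable. ⋄

The last sentence says that the output covariances have no realization of lower order. Let $K$ be the steady-state Kalman gain and $A_c=A-KC$. The sensors affect the Riccati equation and $A_c$ only through the information matrix $J=C^\top R^{-1}C$.

**Assumption 2.** The triple $(A,Q,J)$ is fixed, $m\to\infty$, and $N/m\to\alpha\in(0,\infty)$. The pair $(C,R)$ is arbitrary subject to $C^\top R^{-1}C=J$. We call such pairs *admissible*. ⋄

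Write $J=C_1^\top C_1$, where $C_1$ has $r=\operatorname{rank}J$ rows. Whitening the measurement noise and rotating leaves $r$ outputs equal to $C_1x_k$ plus unit noise, and $m-r$ outputs of pure noise. After normalizing the first group,
$$y_k=M\begin{bmatrix}s_k\\ \xi_k\end{bmatrix},\qquad \mathbb E s_ks_k^\top=I_r,\tag{2}$$
where $\xi_k$ is standard white noise independent of $s$. Admissible pairs give exactly the models (2) with $M$ invertible.

We call $s$ the *core*. Its autocovariances are $\Gamma_0=I$ and
$$\Gamma_k=\Gamma_{-k}^\top=C_0A^{k-1}D_0\quad(k\ge1),$$
where $C_0=(I+C_1\Sigma_xC_1^\top)^{-1/2}C_1$ and $D_0=A\Sigma_xC_0^\top$. Its spectral density $\Phi(\omega)=\sum_k\Gamma_ke^{-ik\omega}$ is positive definite. If $K_0$ is the Kalman gain of the core, then $Ky_k=K_0s_k$ and $A_c=A-K_0C_0$.

**Problem 1.** For which $\alpha$ can $A$ and $A_c$ be estimated consistently, up to similarity and uniformly over admissible $(C,R)$? For an estimate $\tilde K$ of the gain, how small can the error
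$$\mathcal E(\tilde K)=\frac1N\sum_{k<N}(\tilde K-K)y_ky_k^\top(\tilde K-K)^\top$$
be made? ⋄

Constants $c>0$, and those in $O(\cdot)$ and $O_P(\cdot)$, may depend on $(A,Q,J)$ and $\alpha$, but never on $M$. "With high probability" means with probability tending to one. Two sequences of laws are *mutually contiguous* if events whose probability tends to zero under either one also have vanishing probability under the other.

## 3 Identification Algorithm

The algorithm first compresses the outputs to a few channels. It then uses held-out data to estimate the covariances of the core, and realizes them. Put $\ell=\lceil\log N\rceil$, $N_2=\lceil N/\ell\rceil$ and $N_1=N-N_2$. If a step is undefined, the algorithm returns zero.

### 3.1 Compression

Fix an enumeration, by description length, of all symbols
$$h(\omega)=\sum_{|l|\le p}h_le^{-il\omega},\qquad h_{-l}=h_l^\top\in\mathbb Q^{j\times j},\qquad j\le n,\ p\ge0.$$
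These are candidates for $\Phi^{-1}$. For each of the first $\ell$ symbols, consider the Rayleigh quotient
$$\frac{\sum_{k<N_1}\sum_l y_{k+l}^\top Wh_lW^\top y_k}{\sum_{k<N_1}\|W^\top y_k\|^2},\qquad W\in\mathbb R^{m\times j},\tag{3}$$
with time indices modulo $N_1$. Similar criteria are used in source separation [18].

The quotient defines a symmetric generalized eigenvalue problem of size $mj$. Keep the eigenvectors $W$ whose eigenvalues are strictly below the $(j^2+1)$-th smallest. Let $\hat W\in\mathbb R^{m\times d}$, $d\le n^3\ell$, be a basis for the span of all their columns. Normalize it so that the channels $z_k=\hat W^\top y_k$ satisfy $\sum_{k<N_1}z_kz_k^\top=N_1I$.

### 3.2 Covariance Estimation

On the held-out data compute
$$\hat\Psi_l=\frac1{N_2}\sum_{k=N_1}^{N-1-l}z_{k+l}z_k^\top,\qquad 0\le l\le2n.$$
The channels still contain noise from $\xi$. This noise has larger variance on held-out data than on the first $N_1$ samples, which lets us separate it from the core. Form
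$$\frac{N_1}mI-\frac{N_1-m}m\hat\Psi_0,\tag{4}$$
set its eigenvalues below $N^{-1/4}$ to zero, and factor the result as $\hat B^\top\hat B$ with $\hat B$ of full row rank. Put $\hat\Gamma_l=(\hat B^\dagger)^\top\hat\Psi_l\hat B^\dagger$ for $l\ge1$.

### 3.3 Realization

This step is classical [2]. Let $\hat H=(\hat\Gamma_{i+j-1})_{i,j=1}^n$ and $\hat H^+=(\hat\Gamma_{i+j})_{i,j=1}^n$. Let $U_1,V_1$ contain the $n$ leading left and right singular vectors of $\hat H$, and put $\Sigma_1=U_1^\top\hat HV_1$. Set $\hat A=U_1^\top\hat H^+V_1\Sigma_1^{-1}$. Let $\hat C_0$ be the first block row of $\hat HV_1\Sigma_1^{-1}$, and $\hat D_0$ the first block column of $U_1^\top\hat H$. Take the stabilizing solution of
$$\begin{aligned}\hat K_0&=(\hat D_0-\hat AP\hat C_0^\top)(I-\hat C_0P\hat C_0^\top)^{-1},\\ P&=\hat AP\hat A^\top+\hat K_0(I-\hat C_0P\hat C_0^\top)\hat K_0^\top.\end{aligned}\tag{5}$$
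Return $\hat A$, $\hat A_c=\hat A-\hat K_0\hat C_0$ and $\hat K=\hat K_0\hat B\hat W^\top$.

## 4 The Sample Threshold

The family $\{\Gamma_k\}$ is closed under transposition. Hence $\mathbb R^r$ is an orthogonal sum of minimal subspaces invariant under every $\Gamma_k$. We call them *blocks*. They correspond to independent subsystems, and a core that does not split in this way has one block. With $\Gamma_k^{(i)}$ the restriction to block $i$, define
$$\lambda_i=\Big\|\sum_{k\ne0}\Gamma_k^{(i)}\otimes\Gamma_k^{(i)}\Big\|_2,\qquad \alpha_i=1+\frac1{\lambda_i},\qquad \alpha_\star=\max_i\alpha_i.$$
Each $\lambda_i$ is positive, because $C_0$ has full row rank and $(A,D_0)$ is controllable. We call $\alpha$ *noncritical* if it differs from every $\alpha_i$.

**Theorem 1 (Sharp threshold).** Let Assumptions 1 and 2 hold.

(a) If $\alpha>\alpha_\star$, there is an invertible $S$ with $\|S\|_2+\|S^{-1}\|_2=O_P(1)$ such that, uniformly over admissible $(C,R)$,
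$$\|\hat A-S^{-1}AS\|_2+\|\hat A_c-S^{-1}A_cS\|_2=O_P\Big(\sqrt{\log^3N/N}\Big).$$

(b) If $\alpha<\alpha_\star$, there are systems $(A',Q',J)$ arbitrarily close to $(A,Q,J)$ that satisfy Assumption 1 and have $\det A'\ne\det A$, with the following property. When $(C,R)$ is drawn from a suitable distribution on admissible pairs, the trajectory laws of the two systems are mutually contiguous. Consequently, no algorithm estimates the poles of both systems consistently, uniformly over admissible $(C,R)$. ⋄

**Remark 1 (Interpretation).** Let $n=1$, $A=a$ and $\beta=J\Sigma_x/(1+J\Sigma_x)$. Then $\Gamma_k=\beta a^{|k|}$ for $k\ne0$, so
$$\alpha_\star=1+\frac{1-a^2}{2\beta^2a^2}.$$
Every lag contributes, and slow modes are the easiest to find. For $a=0.9$ and $\beta=1/2$, the threshold is $N\approx1.47m$. By comparison, when $N<2m$ a regression on two past output vectors is underdetermined. The leading sample canonical correlations between past and future then equal one for every system. ⋄

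**Remark 2 (Rates and stability).** The proof allows any $\ell\le\lceil\log N\rceil$ that tends to infinity, and gives the rate $\sqrt{\ell^3/N}$. This is arbitrarily close to the parametric rate for a directly observed core. Part (a) also shows that $\hat A_c$ is stable with high probability, a property asked for in [1]. ⋄

We now describe the proof. Stack the samples as rows, so that (2) reads $Y=[X\ \ G]M^\top$. Here $X\in\mathbb R^{N\times r}$ is the core trajectory and $G$ is standard Gaussian. The column space $V\subset\mathbb R^N$ of $Y$ does not depend on $M$. It is a random subspace in which the core is hidden. The proof has three steps:

1. Find how much of $X$ can be recovered from $V$.
2. Show that subcritical blocks cannot be detected reliably from $V$.
3. Show that, in the worst case, $Y$ is no more useful than $V$.

### 4.1 Optimal Compression

For $\alpha>1$ put $\theta=1-1/\alpha$, and for symmetric $\Lambda$ define
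$$E(\Lambda)=\int_{-\pi}^{\pi}\big(\Phi(\omega)^{-1}+\Lambda\big)^{-1}\frac{d\omega}{2\pi},\qquad f(\Lambda)=\theta\big(E(\Lambda)^{-1}-I\big).\tag{6}$$
Let $\Lambda_\star$ be the largest positive semidefinite solution of $\Lambda=f(\Lambda)$, and let $E_\star=E(\Lambda_\star)$. By Lemma A.1, $E_\star$ is block diagonal. Its $i$-th block is $\prec I$ if $\alpha>\alpha_i$ and equals $I$ if $\alpha<\alpha_i$.

For a subspace $U\subset\mathbb R^N$ with orthogonal projector $P_U$, let
$$\mathcal R(U)=X^\top(I-P_U)X/N.$$
This is the part of the core that $U$ fails to explain.

**Theorem 2 (Optimal compression).** Let $\alpha>1$ be noncritical. Apply the compression step to $Y$, and let $\hat U$ be the column space of $Y\hat W$. Then $\mathcal R(\hat U)=E_\star+o_P(1)$. Moreover, $\mathcal R(U)\succeq E_\star-o_P(1)$ for every subspace $U$ of dimension $o(N)$ that is computed from $V$ and independent randomness. ⋄

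The conditional law of $X$ given $V$ is explicit. Integration by parts shows that its recoverable part lies in the low eigenspace of (3) for $h=\Phi^{-1}$. The size of the remainder is a partial trace of a resolvent.

### 4.2 Contiguity Below the Threshold

**Theorem 3 (Contiguity).** If $1<\alpha<\min_i\alpha_i$, the law of $V$ and the uniform law on $m$-dimensional subspaces of $\mathbb R^N$ are mutually contiguous. ⋄

The uniform law is the one that white noise produces. We compare the likelihood ratio with a determinant, which changes by a bounded factor when $X$ is replaced by noise.

### 4.3 Least Favorable Sensors

Theorems 2 and 3 constrain algorithms that are invariant under changes of output coordinates. The Hunt–Stein theorem does not extend them to all algorithms, because $GL_m$ is not amenable [22]. We construct a suitable prior directly.

**Theorem 4 (Least favorable sensors).** Let $\alpha>1$, and fix finitely many cores of dimension $r$. There are a distribution for $M$ and a randomized rule that produces a matrix $Y'$ from $V$ alone, such that for each of these cores the laws of $(X,Y)$ and $(X,Y')$ are mutually contiguous. ⋄

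## 5 The Error of the Kalman Gain

**Theorem 5 (Exact minimax error).** Let Assumptions 1 and 2 hold, with $\alpha>1$ noncritical.

(a) For every estimator $\tilde K$ and every $\epsilon>0$, there is a sequence of admissible $(C,R)$ for which, with high probability,
$$\mathcal E(S\tilde K)\succeq K_0E_\star K_0^\top-\epsilon I\quad\text{for all }S\in\mathbb R^{n\times n}.$$

(b) If $\alpha>\alpha_\star$ and $S$ is as in Theorem 1(a), then, uniformly over admissible $(C,R)$,
$$\mathcal E(S\hat K)=K_0E_\star K_0^\top+o_P(1).\qquad\diamond$$

**Remark 3 (Interpretation).** The matrix $E(\Lambda)$ is the error covariance of the optimal smoother that observes $\Lambda^{1/2}s_k$ in unit white noise. Thus ignorance of $(C,R)$ acts as extra measurement noise, whose precision solves $\Lambda=f(\Lambda)$. The estimator in (a) may know $(A,Q,J)$. Above the threshold, not knowing them costs nothing in the limit. ⋄

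## 6 Discussion and Future Work

The dynamics and the gain have different sample complexities. The dynamics pass from unlearnable to learnable at a nearly parametric rate at a single value of $N/m$. The gain keeps a nonzero error beyond that value.

Several questions remain. The lower bounds use badly conditioned matrices $R$, and prior knowledge of $R$ may lower the threshold. Remark 1 suggests that a block with a pole on the unit circle has threshold one, but we have not proved this. We have also not treated critical $\alpha$, growing $n$, or the minimax error of $C$. Finally, the proof needs only one symbol close to $\Phi^{-1}$, but enumeration may reach it late. A practical method should fit the symbol to the data.

## Appendix A. The Fixed Point

Let $\mathcal L(B)=\sum_{k\ne0}\Gamma_kB\Gamma_k^\top$. This map is self-adjoint for the Frobenius inner product. Note that $\alpha>\alpha_i$ exactly when $\theta(1+\lambda_i)>1$.

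**Lemma A.1.** We have $\|\mathcal L\|=\max_i\lambda_i$. For noncritical $\alpha>1$, the matrix $\Lambda_\star$ exists and is block diagonal. Its $i$-th block is positive definite if $\alpha>\alpha_i$ and zero otherwise. There are symmetric $\Lambda'$ of arbitrarily small norm with
$$\Lambda'\prec\Lambda_\star,\qquad \Lambda'\prec f(\Lambda').\qquad\diamond$$

*Proof.* For a singular value decomposition $B=\sum_a\sigma_au_av_a^\top$,
$$\langle B,\mathcal LB\rangle=\sum_{k\ne0}\sum_{a,b}\sigma_a\sigma_b\,(u_a^\top\Gamma_ku_b)(v_a^\top\Gamma_kv_b).$$
By Cauchy–Schwarz, the maximum of $|\langle B,\mathcal LB\rangle|$ on the unit sphere is attained at a positive semidefinite matrix. That matrix is an eigenvector with eigenvalue $\|\mathcal L\|$, and so is each of its nonzero diagonal blocks. This proves the first claim.

The same argument within block $i$ gives a nonzero $\Delta_i\succeq0$ with $\mathcal L\Delta_i=\lambda_i\Delta_i$. Its kernel is invariant under every $\Gamma_k^{(i)}$, so $\Delta_i\succ0$ by minimality.

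The map $f$ is monotone and preserves the block structure. Also $f(\Lambda)\preceq\theta(\Lambda+bI)$ for $\Lambda\succeq0$, where $b=\max_\omega\|\Phi^{-1}\|_2$. Start from $\theta b(1-\theta)^{-1}I$. The iterates of $f$ then decrease, and they dominate every $\Lambda$ with $0\preceq\Lambda\preceq f(\Lambda)$. Their limit is $\Lambda_\star$.

By Parseval's identity, the derivative of $f$ at zero is $\theta(\mathrm{Id}+\mathcal L)$. Give $\Lambda'$ the block $\epsilon\Delta_i$ if $\alpha>\alpha_i$, and the block $-\epsilon\Delta_i$ otherwise. Then $f(\Lambda')\succ\Lambda'$ for small $\epsilon>0$. On blocks with $\alpha>\alpha_i$ it follows that $\Lambda_\star\succeq f(\Lambda')\succ\Lambda'\succ0$.

For the other blocks, let $\Lambda\succeq0$ and $\Psi=(\Phi^{-1}+\Lambda)^{-1}$. Integrate
$$\begin{bmatrix}\Psi&\Phi\\ \Phi&\Phi\Psi^{-1}\Phi\end{bmatrix}\succeq0$$
and take a Schur complement. This gives $f(\Lambda)\preceq\theta(\Lambda+\mathcal L\Lambda)$. Hence $\langle\Delta_i,\Lambda_\star\rangle\le\theta(1+\lambda_i)\langle\Delta_i,\Lambda_\star\rangle$, which forces block $i$ of $\Lambda_\star$ to vanish when $\alpha<\alpha_i$. ∎

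## Appendix B. Compression to a Random Subspace

Let $\mathcal X=\mathbb R^{N\times r}$ with the Frobenius inner product, and put $\theta_N=1-m/N$. We use the following notation.

- An operator $\mathcal G$ on $\mathcal X$ is an $r\times r$ array of $N\times N$ blocks. Its normalized partial trace is $\tau(\mathcal G)=(\operatorname{tr}\mathcal G_{ab}/N)_{a,b}$. The map $\tau$ preserves the semidefinite order.
- An $r\times r$ matrix acts on $\mathcal X$ by right multiplication.
- $\mathcal X_V$ is the space of matrices with columns in $V$, and $\mathcal H_V$ is the compression of an operator $\mathcal H$ to $\mathcal X_V$. Inverses of compressions are extended by zero.

For a standard Gaussian vector $g$, the variable $g^\top Dg-\operatorname{tr}D$ has standard deviation at most $\sqrt2\|D\|_F$. By the Hanson–Wright inequality [25], its modulus exceeds $\|D\|_F\log^2N$ with probability $o(1/N)$.

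Let $g_1,g_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^N$, and let $V^{(j)}=\{g_1,\dots,g_j\}^\perp$. At step $j$, let $\mathbf g:\mathbb R^r\to\mathcal X$ be the map $v\mapsto g_{j+1}v^\top$. Then $\mathbb E\,\mathbf g\mathbf g^\top=I$ and $\mathbb E\,\mathbf g^\top\mathcal G\mathbf g=N\tau(\mathcal G)$ for fixed $\mathcal G$. If $\mathcal G^+$ inverts a positive definite compression to $V^{(j)}$, the inverse of the further compression to $V^{(j+1)}$ is
$$\mathcal G^+-\mathcal G^+\mathbf g(\mathbf g^\top\mathcal G^+\mathbf g)^{-1}\mathbf g^\top\mathcal G^+.\tag{B.1}$$

The next bound resembles Lehner's formula [21]. We prove it by a matrix-valued form of the barrier method [19], with a regularizing shift as in [20].

**Lemma B.1.** Let $\mathcal H\succ0$ be deterministic, with $\tau(\mathcal H^{-1})=I$. For each $\epsilon>0$, with high probability $\mathcal H_{V^{(j)}}\succeq j/N-\epsilon$ for all $j<N$. ⋄

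*Proof.* Put $\delta=1/((1+\epsilon)N)$. We construct scalars $b_j$ with $\mathcal H_{V^{(j)}}\succ b_j$, starting from $b_0=0$. Write $\mathcal G_j=(\mathcal H_{V^{(j)}}-b_j)^{-1}$.

First lower $b_j$ by the least $d_j\ge0$ for which the resulting resolvent $\mathcal G_j^-$ has $\|\mathcal G_j^-\|_F^2\le N^{5/4}$. The derivative of the trace of a resolvent is its squared Frobenius norm, so
$$\operatorname{tr}\tau(\mathcal G_j-\mathcal G_j^-)\ge d_jN^{1/4}.\tag{B.2}$$
Next set $b_{j+1}=b_j-d_j+\delta$ and $\mathcal G^+=(\mathcal H_{V^{(j)}}-b_{j+1})^{-1}$. Since $\delta\|\mathcal G_j^-\|\le N^{-3/8}$, positivity is preserved. Moreover $\mathcal G^+\preceq2\mathcal G_j^-$ and $\mathcal G^+\preceq\mathcal G_j^-+\delta(\mathcal G^+)^2$. If
$$\mathbf g^\top\mathcal G^+\mathbf g\preceq\delta^{-1}I,\tag{B.3}$$
then (B.1) gives
$$\mathcal G_{j+1}\preceq\mathcal G_j^-+\mathcal M_j,\qquad \mathcal M_j=\delta\,\mathcal G^+(I-\mathbf g\mathbf g^\top)\mathcal G^+.$$

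The matrices $\tau(\mathcal M_j)$ are martingale differences of size $O(N^{-3/4})$ in $L^2$. By Doob's inequality, their partial sums are uniformly $o(1)$ with high probability. Also with high probability, $\mathbf g^\top\mathcal G^+\mathbf g/N\preceq\tau(\mathcal G_j)+o(1)$ for all $j$.

Work on these two events. If (B.3) holds at all steps before $j$, summing gives
$$\tau(\mathcal G_j)+\sum_{i<j}\tau(\mathcal G_i-\mathcal G_i^-)\preceq I+\sum_{i<j}\tau(\mathcal M_i)\preceq I+o(1).$$
This implies (B.3) at step $j$, so the display holds for every $j$. By (B.2), $\sum_id_i=O(N^{-1/4})$. Therefore $b_j\ge j\delta-O(N^{-1/4})\ge j/N-\epsilon$. ∎

**Lemma B.2.** Suppose in addition that, with high probability, $\mathcal H_{V^{(j)}}\succeq j/N+c$ for all $j\le q$, where $q<N$. Then for deterministic $\mathcal B$ of bounded norm,
$$\frac1N\operatorname{tr}\mathcal B\big[(\mathcal H_{V^{(q)}}-q/N)^{-1}-\mathcal H^{-1}\big]=O_P(N^{-1/2}).\qquad\diamond$$

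*Proof.* Now put $\mathcal G_j=(\mathcal H_{V^{(j)}}-j/N)^{-1}$ and $\mathcal G^+=(\mathcal H_{V^{(j)}}-(j+1)/N)^{-1}$. Stop if the assumed bound fails. We treat $\mathcal B$ together with the $r^2$ operators that extract the entries of $\tau$.

Let $e_j=\|\tau(\mathcal G_j)-I\|$. Let $\kappa_j$ be the largest value of $\|\mathbf g^\top\mathcal A\mathbf g/N-\tau(\mathcal A)\|$ over $\mathcal A=\mathcal G^+$ and $\mathcal A=\mathcal G^+\mathcal B\mathcal G^+$ for these $\mathcal B$. Then $\mathbb E\kappa_j=O(N^{-1/2})$ and $\max_j\kappa_j=o_P(1)$.

We have $\mathcal G^+-\mathcal G_j=(\mathcal G^+)^2/N+O(N^{-2})$ in norm. As long as $e_j+\kappa_j\le1/2$, (B.1) yields
$$\begin{aligned}\operatorname{tr}\mathcal B(\mathcal G_{j+1}-\mathcal G_j)&=\operatorname{tr}\tau(\mathcal G^+\mathcal B\mathcal G^+)-\operatorname{tr}\big[(\mathbf g^\top\mathcal G^+\mathbf g)^{-1}\mathbf g^\top\mathcal G^+\mathcal B\mathcal G^+\mathbf g\big]+O(1/N)\\&=O(e_j+\kappa_j+1/N).\end{aligned}$$
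Since $e_0=0$, this gives $e_j\le O(1/N)\sum_{i<j}(e_i+\kappa_i+1/N)$. By Gronwall's inequality, $\max_je_j=O_P(N^{-1/2})$. Summing the display over $j$ proves the claim. ∎

Let $\Sigma$ be the covariance operator of $X$. It is block Toeplitz in time, with symbol $\Phi$, and $\tau(\Sigma)=I$. Let $\mathcal K^\circ$ be the block circulant operator with symbol $\Phi^{-1}$. The spectra of both lie in a fixed compact subset of $(0,\infty)$. The $\Gamma_k$ decay exponentially, so $\|\Sigma-(\mathcal K^\circ)^{-1}\|_F=O(1)$. We record that
$$\|\Sigma^{-1}-\mathcal K^\circ\|_F=O(1),\qquad X^\top X/N=I+O_P(N^{-1/2}).\tag{B.4}$$

**Proposition B.3.** Let $\alpha>1$ be noncritical and let $\mathcal K\in\{\Sigma^{-1},\mathcal K^\circ\}$. Let $V_0$ be a uniformly random subspace of dimension $m+O(1)$. With high probability $\mathcal K_{V_0}\succeq\theta_N+c$. The resolvent $\mathcal G_0=(\mathcal K_{V_0}-\theta_N)^{-1}$ satisfies
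$$\frac1N\operatorname{tr}\mathcal B\big[\mathcal G_0-(\mathcal K+\Lambda_\star)^{-1}\big]=o_P(1)$$
for bounded deterministic $\mathcal B$. In particular, $\tau(\mathcal G_0)=E_\star+o_P(1)$. If $\Lambda_\star=0$ and $\mathcal K=\Sigma^{-1}$, both errors are $O_P(N^{-1/2})$. ⋄

*Proof.* Take a small $\Lambda'$ from Lemma A.1. For $\Lambda\in\{\Lambda',\Lambda_\star\}$, the matrix $E_N=\tau((\mathcal K+\Lambda)^{-1})$ converges to $E(\Lambda)$, by Riemann sums and (B.4). The operator $\mathcal H=E_N^{1/2}(\mathcal K+\Lambda)E_N^{1/2}$ has $\tau(\mathcal H^{-1})=I$.

Lemma B.1 with $\Lambda=\Lambda'$ gives, uniformly in $t=j/N$,
$$(\mathcal K+\Lambda_\star)_{V^{(j)}}-tE_\star^{-1}\succeq\Lambda_\star-\Lambda'+t\big(E(\Lambda')^{-1}-E_\star^{-1}\big)-o_P(1).$$
The deterministic part of the right side is affine in $t$. It equals $\Lambda_\star-\Lambda'\succ0$ at $t=0$, and $f(\Lambda')-\Lambda'\succ0$ at $t=\theta$. So Lemma B.2 applies with $\Lambda=\Lambda_\star$ and $q=N-\dim V_0$.

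Finally, $\Lambda_\star-(q/N)E_N^{-1}=-\theta_NI+o(1)$ by the fixed point equation. In the last case of the statement $E_N=I$, and this error is $O(1/N)$. ∎

## Appendix C. Proof of Theorem 2

**Lemma C.1.** Given $V$, the density of $X$ on $\mathcal X_V$ is proportional to $e^{-\varphi}$, where
$$\varphi(Z)=\tfrac12\langle Z,\Sigma^{-1}Z\rangle-\tfrac{N-m}2\log\det Z^\top Z.$$
The density of $V$ relative to the uniform law is $L(V)=c_N\int_{\mathcal X_V}e^{-\varphi}$, where $c_N$ does not depend on $V$. ⋄

*Proof.* Suppose first that $X$ is standard Gaussian. Then $V$ is uniform. Given $V$, the law of $X$ is invariant under rotations of $V$, and $X^\top X$ is Wishart with $N$ degrees of freedom. A standard Gaussian element of $\mathcal X_V$ has the same description with $m$ degrees of freedom. The ratio of the two Wishart densities is proportional to $\det(X^\top X)^{(N-m)/2}$ [23]. This proves the lemma for $\Sigma=I$. In general, multiply the joint law of $(X,V)$ by the density ratio of $\mathcal N(0,\Sigma)$ to $\mathcal N(0,I)$. ∎

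**Step 1: The score.** Let $\zeta$ be the gradient of $\varphi$ within $\mathcal X_V$, evaluated at $X$. By (B.4),
$$\zeta=P_V\Sigma^{-1}X-(N-m)X(X^\top X)^{-1}=P_V(\mathcal K^\circ-\theta_N)X+O_P(1).\tag{C.1}$$
The Hessian $\nabla^2\varphi(X)$ has norm $O(1+N\|(X^\top X)^{-1}\|)$, and this has bounded second moment. Indeed, $X$ is the sum of a standard Gaussian matrix scaled by a constant $c$ and an independent matrix. Each diagonal entry of $(X^\top X)^{-1}$ is the inverse squared distance of a column from the span of the others. It is therefore stochastically dominated by $1/(c^2\chi^2_{N-r+1})$.

For an affine vector field $u=a+\mathcal MX$ on $\mathcal X_V$, two integrations by parts give
$$\mathbb E\big[(\langle\zeta,u\rangle-\operatorname{tr}\mathcal M)^2\mid V\big]=\operatorname{tr}\mathcal M^2+\mathbb E\big[\langle u,\nabla^2\varphi\,u\rangle\mid V\big].$$
There are no boundary terms, since $e^{-\varphi}$ is a Gaussian times a high power of a nonnegative polynomial. Apply the identity to linear fields and to constant fields. For operators $\mathcal M$ that depend only on $V$ and independent randomness, we obtain
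$$\langle\zeta,\mathcal MX\rangle=\operatorname{tr}\math\!M+O_P(\sqrt N)\quad\text{if }\|\mathcal M\|=O(1),\tag{C.2}$$
$$\|\mathcal M\zeta\|^2=o_P(N)\quad\text{if }\|\mathcal M\|_F^2=o(N).\tag{C.3}$$

**Step 2: The low eigenspace.** Let $\tilde{\mathcal K}$ be a symmetric circulant operator with $\|\tilde{\mathcal K}-\mathcal K^\circ\|\le\eta$, for a small $\eta\ge0$. Let $V_0$ be the column space of $G$. By Proposition B.3, $\tilde{\mathcal K}_{V_0}-\theta_N\succeq c/2$ with high probability. Since $\mathcal X_{V_0}$ has codimension $r^2$ in $\mathcal X_V$, the $(r^2+1)$-th smallest eigenvalue of $\tilde{\mathcal K}_V-\theta_N$ is then at least $c/2$.

Let $\Pi$ project onto the eigenvectors with strictly smaller eigenvalues. Let $\mathcal G$ invert $\tilde{\mathcal K}_V-\theta_N$ on their orthogonal complement in $\mathcal X_V$. Set $\mathcal G=0$ if that eigenvalue is below $c/2$. Both $\Pi$ and $\mathcal G$ are functions of $V$.

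The range of $\mathcal G$ meets $\mathcal X_{V_0}$ in a subspace of codimension at most $r^2$ in each. By the block inverse formula, $\mathcal G-(\tilde{\mathcal K}_{V_0}-\theta_N)^{-1}$ has bounded rank, and it has bounded norm. Proposition B.3 and (C.2) therefore give
$$X^\top(\mathcal G\zeta)/N=\tau(\mathcal G)+o_P(1)=E_\star+O(\eta)+o_P(1).\tag{C.4}$$

**Step 3: The residual.** By (C.1),
$$X-\Pi X=\mathcal G(\tilde{\mathcal K}-\theta_N)X=\mathcal G\zeta+O(\eta\sqrt N)+O_P(1).$$
Let $U$ have dimension $o(N)$ and depend only on $V$ and independent randomness. Suppose it contains the columns of every matrix in the range of $\Pi$. Then $(I-P_U)\Pi X=0$, and $\|P_U\mathcal G\zeta\|^2=o_P(N)$ by (C.3). Hence (C.4) gives
$$\mathcal R(U)=E_\star+O(\eta)+o_P(1).$$

With $Z=YW$, the quotient (3) is the Rayleigh quotient on $\mathcal X_V$ of the circulant operator with symbol $h$. For each $\eta>0$, the list of symbols eventually contains one within $\eta$ of $\Phi^{-1}$. So the last display applies to $\hat U$ for every small $\eta$, which proves the first claim. For the second claim, take $\eta=0$ and enlarge the given $U$ by at most $r^3$ columns. Enlarging $U$ can only decrease $\mathcal R(U)$. ∎

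## Appendix D. Proof of Theorem 3

Here $\Lambda_\star=0$. Put $\mathcal D=\Sigma^{-1}-\theta_N$. Let $V_0$ be the column space of $G$. Obtain $V'$ from $V_0$ by adding $r$ independent standard Gaussian columns, so that $V'$ is uniform. By Proposition B.3, with high probability $\mathcal D_{V_0}\succeq c$ and $\mathcal D_{V'}\succeq c$.

**Step 1: The same bound holds on $V$.** Write $Z\in\mathcal X_V$ as $XB+Z_0$ with $Z_0\in\mathcal X_{V_0}$. Let $\mathcal G_0=\mathcal D_{V_0}^{-1}$ and $Z_1=Z_0+\mathcal G_0\mathcal D(XB)$. Completing the square,
$$\langle Z,\mathcal DZ\rangle=\langle Z_1,\mathcal DZ_1\rangle+\langle XB,(\mathcal D-\mathcal D\mathcal G_0\mathcal D)(XB)\rangle.$$
Since $X$ is independent of $\mathcal G_0$, the last term is within $o_P(N)\|B\|_F^2$ of its conditional mean. That mean is a trace, in which Proposition B.3 lets us replace $\mathcal G_0$ by $\Sigma$. Now $\mathcal D-\mathcal D\Sigma\mathcal D=\theta_N(I-\theta_N\Sigma)$. So the last term, divided by $N$, converges as a quadratic form in $B$ to
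$$\theta\Big(\|B\|_F^2-\theta\sum_{k\in\mathbb Z}\langle B,\Gamma_kB\Gamma_k^\top\rangle\Big)\ge\theta\big(1-\theta(1+\|\mathcal L\|)\big)\|B\|_F^2.$$
This is positive definite because $\alpha<\min_i\alpha_i$. Since $\|Z\|=O(\|Z_1\|+\sqrt N\|B\|_F)$, we get $\mathcal D_V\succeq c$ with high probability, for a smaller $c$.

**Step 2: Comparing likelihoods.** Let $\psi(\Omega)=\operatorname{tr}\Omega-r-\log\det\Omega\ge0$. For any $m$-dimensional subspace $U$ with $\mathcal D_U\succ0$, Lemma C.1 can be written as
$$L(U)=c_N'\,(\det\mathcal D_U)^{-1/2}\;\mathbb E_{Z\sim\mathcal N(0,\mathcal D_U^{-1})}\exp\Big(-\tfrac{N-m}2\,\psi(Z^\top Z/N)\Big).$$
The expectation is at most one. For $U=V'$, Proposition B.3 gives
$$Z^\top Z/N=\tau(\mathcal D_{V'}^{-1})+O_P(N^{-1/2})=I+O_P(N^{-1/2}).$$
As $\psi$ vanishes to second order at $I$, the expectation for $V'$ is bounded away from zero in probability.

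Each of $\det\mathcal D_V$ and $\det\mathcal D_{V'}$ equals $\det\mathcal D_{V_0}$ times the determinant of a Schur complement of size $r^2$. The eigenvalues of these complements lie between $c$ and $\|\mathcal D\|$. Hence $L(V)/L(V')=O_P(1)$.

**Step 3: Contiguity.** We have $\mathbb EL(V')=1$ and $\mathbb E[1/L(V)]=1$. With Step 2, these give $L(V)=O_P(1)$ and $1/L(V')=O_P(1)$. Thus each law has a density with respect to the other that is bounded in probability under itself. This implies mutual contiguity. ∎

## Appendix E. Proof of Theorem 4

**Step 1: An exact construction for white noise.** Let $Y$ be standard Gaussian, with QR factorization $Y=\Theta T$. By Bartlett's decomposition [23], $\Theta$ is a uniform orthonormal frame independent of $T$. The entries $T_{jj}\sim\chi_{N-j+1}$ and $T_{ji}\sim\mathcal N(0,1)$, $i>j$, are independent.

Independently of $Y$, construct $W\in\mathbb R^{m\times r}$ with rows $a_j^\top$, in the order $j=m,\dots,1$:
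$$a_j=\sigma_j^{1/2}\omega_j,\qquad \sigma_j=I-\sum_{i>j}a_ia_i^\top.$$
Here $\omega_j$ consists of the first $r$ coordinates of an independent uniform unit vector in $\mathbb R^{N-j+1}$. Since $\|\omega_j\|\le1$, induction gives $\sigma_j\succeq0$.

The vector $T_{jj}\omega_j$ is standard Gaussian. Row $j$ of $TW$ is $T_{jj}a_j+\sum_{i>j}T_{ji}a_i$. Given the rows of $T$ and $W$ with index greater than $j$, its two summands are independent Gaussians with covariances $\sigma_j$ and $I-\sigma_j$. Hence $TW$ is a standard Gaussian matrix.

Put $X=\sqrt{N/m}\,YW$, and call the joint law of $(W,X,Y)$ $\nu_0$. For orthogonal $O$, the map $(\Theta,TW)\mapsto(\Theta O,O^\top TW)$ preserves the law of this pair and fixes $X$ and $V$. So, given $(X,V)$, the frame $\Theta$ is a uniform orthonormal basis of $V$.

Given $W$, the rows of $X$ are independent $\mathcal N(0,\Omega)$ vectors, where $\Omega=(N/m)W^\top W$. On the other hand, $X^\top X/N=(TW)^\top TW/m=I+O_P(N^{-1/2})$. Comparing the two descriptions gives $\Omega=I+O_P(N^{-1/2})$.

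**Step 2: Inserting the core.** Let $p$ be the density of the core trajectory. Let $p_\Omega$ be the density of $X$ given $W$ under $\nu_0$, and let $\bar p=\mathbb E_Wp_\Omega$. Define
$$d\nu=\frac{p(X)}{p_\Omega(X)}\,d\nu_0,\qquad d\mu=\frac{p(X)}{\bar p(X)}\,d\nu_0.$$
Under $\nu$, the matrix $X$ has density $p$ and is independent of $W$. Also
$$Y=\sqrt{m/N}\,XW^\dagger+GW_\perp^\top,$$
where $W_\perp$ is an orthonormal basis for the complement of the range of $W$, and $G$ is independent standard Gaussian. So $\nu$ is model (2) with a random $M$ that depends only on $W$.

Under $\mu$, the pair $(X,V)$ has its law in model (2). Since $d\mu/d\nu_0$ depends only on $X$, the frame $\Theta$ is still conditionally uniform.

Let $\hat\Omega=X^\top X/N$. With $\psi$ as in Appendix D,
$$p_\Omega(X)=p_{\hat\Omega}(X)\exp\big(-\tfrac N2\psi(\Omega^{-1}\hat\Omega)\big),$$
and in particular $\bar p(X)\le p_{\hat\Omega}(X)$. By (B.4) and Step 1,
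$$\frac{d\nu}{d\mu}\le\frac{p_{\hat\Omega}(X)}{p_\Omega(X)}=O_P(1)\ \text{ under }\nu,\qquad \frac{d\mu}{d\nu}\le\frac{p_{\hat\Omega}(X)}{\bar p(X)}=O_P(1)\ \text{ under }\mu.$$
The second bound involves only $X$, which has density $p$ under $\mu$. Thus $\mu$ and $\nu$ are mutually contiguous.

**Step 3: Removing the triangular factor.** The upper triangular matrices with positive diagonal form a solvable, hence amenable, group. They therefore satisfy Reiter's condition [22]. That is, for each compact subset and each $\epsilon>0$, there is a random element $T'$ such that $tT'$ and $T'$ are within $\epsilon$ in total variation for every $t$ in the subset.

Take $\epsilon=1/N$. Take a compact set that contains $T$ with $\mu$-probability at least $1-1/N$ for each of the given cores. Draw $T'$ independently, and put $Y'=\Theta T'$. Under $\mu$, the laws of $(X,YT')$ and $(X,Y')$ are within $2/N$ in total variation, and $Y'$ is generated from $V$ alone. Under $\nu$, the matrix $YT'$ follows model (2) with a random $M$. Step 2 now proves the theorem. ∎

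## Appendix F. Proofs of Theorems 1 and 5

### Lower bounds

*Theorem 1(b).* Choose a block $i$ with $\alpha<\alpha_i$. We may assume $\alpha>1$, since deleting samples preserves contiguity.

The realization $(A,D_0,C_0)$ is minimal. It is therefore similar to the direct sum of minimal realizations of the blocks. Let $\pi$ be the resulting nonzero projection onto the states of block $i$. It commutes with $A$. For small $\epsilon>0$, set
$$A'=A(I-\epsilon\pi),\qquad Q'=\Sigma_x-A'\Sigma_xA'^\top\succ0.$$
This system satisfies Assumption 1 and has the same $\Sigma_x$ and $C_0$. Its core differs only in block $i$, whose covariances become $(1-\epsilon)^{|k|}\Gamma_k^{(i)}$. The threshold of that block still exceeds $\alpha$. Controllability of $(A,A\Sigma_xC^\top)$ makes $A$ invertible, so $\det A'\ne\det A$.

Apply Theorem 3 to each version of block $i$ alone, together with the noise columns $G$. The two laws of the resulting subspace are mutually contiguous. Adding the independent columns of the other blocks is the same randomized operation in both cases. So the two laws of $V$ are mutually contiguous, and so are the two laws of $Y'$. Theorem 4 transfers this to $Y$. A consistent estimator of the poles would distinguish $\det A$ from $\det A'$, which is impossible. ∎

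*Theorem 5(a).* Let $U(Y)$ be the column space of $Y\tilde K(Y)^\top$. It has dimension at most $n$. Since $YK^\top=XK_0^\top$, every $S$ satisfies
$$\mathcal E(S\tilde K)\succeq K_0\mathcal R(U(Y))K_0^\top.$$
Theorem 2 gives $\mathcal R(U(Y'))\succeq E_\star-o_P(1)$. By Theorem 4 the same holds for $U(Y)$ when $M$ is random. Hence, for each $\epsilon$, the claim holds along some deterministic sequence of matrices $M$. ∎

### Upper bounds

Let $\alpha>\alpha_\star$ and $\epsilon_N=\ell/\sqrt{N_2}=O(\sqrt{\ell^3/N})$. Here $Y,X,G$ refer to the first $N_1$ samples, and errors are in Frobenius norm. Write
$$z_k=B^\top s_k+F^\top\xi_k,\qquad Z=Y\hat W=XB+GF,\qquad Z^\top Z=N_1I.$$
Rotating the channels does not affect the argument, so we may take $Z$ to be a function of $V$.

**Step 1: The coefficients $B$ and $F$.** Let $P_\perp$ project onto the orthogonal complement of the columns of $X$, and let $G_\perp=P_\perp G$. Then $P_\perp Z=G_\perp F$. Given $(X,V)$, rotational invariance shows that $G_\perp G_\perp^\top$, restricted to its range, is Wishart of dimension $m-r$ with $N_1-r$ degrees of freedom. For a fixed vector $u$, it follows [23] that $\|Fu\|^2$ has the conditional law of $\|P_\perp Zu\|^2/\chi^2_{N_1-m+1}$. By polarization,
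$$F^\top F=\frac{Z^\top P_\perp Z}{N_1-m}+O_P(\epsilon_N).$$

The matrix $F$ is a function of $(X,G_\perp)$, while $X^\top G$ is conditionally independent of $G_\perp$ given $X$. Thus $X^\top GF/N_1=O_P(\epsilon_N)$. With (B.4), we obtain
$$B=\frac{X^\top Z}{N_1}+O_P(\epsilon_N),\qquad F^\top F=\frac{N_1}{N_1-m}(I-B^\top B)+O_P(\epsilon_N).\tag{F.1}$$
Theorem 2 now gives $BB^\top=I-E_\star+o_P(1)$. This limit is positive definite because $\alpha>\alpha_\star$.

**Step 2: The core covariances.** The held-out sample covariances of $s$ are within $O_P(N_2^{-1/2})$ of the $\Gamma_l$. The held-out $\xi_k$ are independent of $(B,F,s)$, so each entry of the terms involving them has conditional variance $O_P(1/N_2)$, uniformly over entries. Hence
$$\hat\Psi_0=B^\top B+F^\top F+O_P(\epsilon_N),\qquad \hat\Psi_l=B^\top\Gamma_lB+O_P(\epsilon_N)\quad(1\le l\le2n).$$
By (F.1), the matrix (4) equals $B^\top B+O_P(\epsilon_N)$. So with high probability $\hat B$ has $r$ rows.

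Lemma 5.4 of [24] gives an orthogonal $O$ with
$$\|\hat B-OB\|_F\le2\|\hat B^\top\hat B-B^\top B\|_F/\sigma_r(B).$$
Rotating the coordinates of the core changes none of the quantities in the theorems, so take $O=I$. Then $\hat B=B+O_P(\epsilon_N)$ and $\hat\Gamma_l=\Gamma_l+O_P(\epsilon_N)$.

**Step 3: Realization.** The true Hankel matrices factor as $H=\mathcal O\mathcal C$ and $H^+=\mathcal OA\mathcal C$. The observability and controllability matrices $\mathcal O,\mathcal C$ have rank $n$. By Weyl's inequality,
$$\sigma_n(U_1^\top HV_1)\ge\sigma_n(H)-2\|\hat H-H\|_2.$$
So $S=\mathcal CV_1(U_1^\top HV_1)^{-1}$ and its inverse $U_1^\top\mathcal O$ are bounded. If we replace $\hat H,\hat H^+$ by $H,H^+$ in Section 3.3 and keep $U_1,V_1$, the formulas return exactly $(S^{-1}AS,\ C_0S,\ S^{-1}D_0)$. Hence $(\hat A,\hat C_0,\hat D_0)$ is within $O_P(\epsilon_N)$ of this triple.

At this triple, the stabilizing solution of (5) has gain $S^{-1}K_0$. The derivative of the Riccati equation with respect to $P$ is $\dot P\mapsto\dot P-\bar A_c\dot P\bar A_c^\top$, where $\bar A_c=S^{-1}A_cS$ is stable. This map is invertible. The implicit function theorem, uniformly over compact sets of invertible $S$, gives $\hat K_0=S^{-1}K_0+O_P(\epsilon_N)$. This proves Theorem 1(a).

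**Step 4: The gain.** We have
$$(S\hat K-K)y_k=(K_0B+O_P(\epsilon_N))z_k-K_0s_k.$$
By (F.1), $ZB^\top=P_{\hat U}X+o_P(\sqrt N)$. So the first $N_1$ samples contribute $K_0\mathcal R(\hat U)K_0^\top+o_P(1)$ to $\mathcal E(S\hat K)$. The remaining samples contribute $O_P(N_2/N)$, because $\|\hat\Psi_0\|_2=O_P(1)$. Theorem 2 completes the proof of Theorem 5(b). ∎
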